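\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{{\bf 1}}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\diag}{{\rm diag}}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\St}{\widetilde{\Sigma}_w}
\newcommand{\Sss}{\Sigma_{\rm ss}}
\newcommand{\dss}{\delta_{\rm ss}}

\begin{document}

\title{Hitting-time formulas for noisy consensus without reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jadbabaie and Olshevsky expressed the stationary-weighted disagreement of a noisy consensus iteration through hitting times, assuming that the update matrix is reversible. We give an exact hitting-time expression for every irreducible aperiodic update matrix, every noise covariance, and every weighting of the $n$ nodes. It uses two random walkers, that is, a chain with $n(n+1)/2$ states. We prove that this number is asymptotically minimal among formulas that are polynomial in the hitting times of chains depending at most quadratically on the update matrix. We also show that, without reversibility, the original expression exceeds the true disagreement by a factor of at most $2+\frac14\ln(2K+1)$, where $K$ is the Kemeny constant of the two-step chain. When correlated noise is allowed, this factor is sharp up to an additive constant.
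\end{abstract}

\section{Introduction}

Many distributed algorithms for networks of sensors, vehicles or processors contain a step in which each of $n$ agents replaces its value by an average of the values of its neighbors. When this step is carried out inexactly, the vector of values obeys
\begin{equation}\label{dyn}
x(t+1)=Px(t)+w(t),
\end{equation}
where $P$ is a stochastic matrix and the noises $w(t)$ are i.i.d.\ with mean zero and covariance $\Sigma_w$. The agents then never agree. Their mean-square deviation from an average settles at a level which depends on the network and may grow with its size.

Jadbabaie and Olshevsky \cite{JO} found this level exactly under two restrictions: $P$ is reversible, and the deviation of node $i$ is weighted by its stationary probability $\pi_i$. Their main theorem says that the steady-state disagreement then equals
\begin{equation}\label{JOformula}
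\Phi(P,\Sigma_w):=\pi^TH_{P^2}D_\pi\Sigma_wD_\pi\1-\Tr(H_{P^2}D_\pi\Sigma_wD_\pi),
\end{equation}
where $D_\pi=\diag(\pi)$ and $H_{P^2}$ is the matrix of hitting times of the chain $P^2$.

Both restrictions matter. A single one-way link destroys reversibility, and stationary weights hide the errors of agents with little influence. The authors of \cite{JO} asked whether reversibility can be dropped, whether the unweighted disagreement has an exact combinatorial expression, and how their results extend to time-varying systems. We answer the first two questions, determine how large a chain such an answer requires, and address the third question for Markovian switching.

\subsection{Literature review}

For symmetric $P$ and uncorrelated noises of equal variance, the disagreement was written in terms of eigenvalues in \cite{XBK} and in terms of effective resistances in \cite{LGZ}. Its dependence on the dimension of a lattice was studied in \cite{BJMP}. Formula (\ref{JOformula}) remains the basis of recent work on undirected networks \cite{Xu}.

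For directed networks in continuous time, an eigenvalue formula is available under a normality assumption \cite{YSL1}, and a directed effective resistance was defined by means of a Lyapunov equation in \cite{YSL2}. The closest discrete-time work we know is that of Yonaiyama and Sato \cite{YS}. For $\Sigma_w=I$ and $P$ with positive diagonal, they bound the weighted and unweighted disagreement from above using the resistances of $\Ph P$, where $\Ph$ is the time reversal of $P$. They obtain lower bounds when $P$ and $\Ph$ commute. For randomly switching networks, the steady-state error is expressed through inverses of Kronecker-structured matrices in \cite{VFP,CSL}.

The principle that second moments of an averaging process are governed by two random walkers is classical. It appears in Hammersley's work on harnesses \cite{Ham} and, for consensus and opinion models, in \cite{FZ,ACFO}. Linear equations for the meeting times of two walkers are studied in \cite{GPB,vBK}. Our exact formula combines this principle with the idea of \cite{JO} of matching a covariance recursion to a hitting-time recursion.

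\subsection{Our contributions}

Our first result is an exact expression for the disagreement, valid for every irreducible aperiodic $P$, every $\Sigma_w$, and all node weights. It involves the time two independent walkers need to be simultaneously at a random target. For stationary weights it has the form (\ref{JOformula}) with $H_{P^2}$ replaced by a new matrix, which equals $H_{P^2}$ when $P$ is reversible.

Second, we show that the passage from $n$ states to about $n^2/2$ states is unavoidable for formulas of this kind. Consider formulas which are polynomial in the hitting times of any number of auxiliary chains, whose transition probabilities are polynomials of degree at most $r$ in those of $P$. If such a formula holds for all positive $P$ with a given stationary distribution, and the noise is not identical at all nodes, then one of the chains has more than $(n-1)(n-2)/r$ states. The same bound holds within the class of reversible matrices, with two exceptions: the case treated in \cite{JO} and a dual case.

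Third, we determine how much (\ref{JOformula}) can overestimate the stationary-weighted disagreement of a nonreversible network. The worst ratio, over all noise covariances and all chains for which $P^2$ has Kemeny constant at most $K$, is $\frac14\ln K+O(1)$ as $K\to\infty$.

Finally, we compute the disagreement of a non-normal network on a ring, where it can be made of order $\sqrt n$. We also give exact expressions for Markov switching networks whose two-walker chain is irreducible, and for formation control with nonsymmetric weights. The latter problem was also left open in \cite{JO}.

\subsection{The organization of this paper}

Section \ref{sec:main} contains the exact formula and its special cases. Section \ref{sec:size} proves the lower bound on the number of states, and Section \ref{sec:log} proves the comparison with (\ref{JOformula}). Examples are in Section \ref{sec:ex}, switching networks and formation control are in Section \ref{sec:form}, and Section \ref{sec:con} concludes.

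\section{Asymptotic disagreement without reversibility}\label{sec:main}

Throughout, $n\ge2$ and $P$ is stochastic, irreducible and aperiodic, with stationary distribution $\pi$. We write $D_v=\diag(v)$ for a vector $v$, and
\[
D=D_\pi,\qquad J=\1\pi^T,\qquad \Ph=D^{-1}P^TD,\qquad \St=(I-J)\Sigma_w(I-J)^T .
\]
Thus $P$ is reversible when $\Ph=P$. The initial state $x(0)$ is deterministic, and the error vector is $e(t)=(I-J)x(t)$. For a probability vector $q$ of node weights, let
\[
\delta_q(P,\Sigma_w)=\lim_{t\to\infty}\sum_{i=1}^nq_iE[e_i(t)^2].
\]
The choices $q=\pi$ and $q=\1/n$ give the quantities $\dss$ and $\dss^{\rm uni}$ of \cite{JO}.

For a finite irreducible chain $Q$, let $H_Q(y\to z)$ be the expected time to reach $z$ from $y$, with $H_Q(z\to z)=0$. Let $H_Q$ be the matrix of these numbers. We write $H_Q(\alpha\to z)$ when the starting state has law $\alpha$.

Two walkers moving independently and simultaneously according to $\Ph$ form the chain $\Ph\otimes\Ph$. It is irreducible because a power of $\Ph$ is positive. Define
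\[
T_q(a,b)=\sum_{i=1}^nq_i\,H_{\Ph\otimes\Ph}\big((a,b)\to(i,i)\big),\qquad R_q(a,b)=T_q(a,b)-T_q(b,b).
\]
In words, $T_q(a,b)$ is the expected time until walkers started at $a$ and $b$ are both at a target drawn from $q$. The number $R_q(a,b)$ is the change in this time caused by starting the first walker at $a$ instead of $b$.

\begin{theorem}[An Exact Expression for Steady-State Disagreement]\label{main}
For every irreducible aperiodic $P$, every covariance $\Sigma_w$ and every probability vector $q$,
\begin{equation}\label{general}
\delta_q(P,\Sigma_w)=-\Tr(R_qD\St D).
\end{equation}
For the stationary weights,
\begin{equation}\label{weighted}
\dss(P,\Sigma_w)=\pi^TR_\pi D\Sigma_wD\1-\Tr(R_\pi D\Sigma_wD).
\end{equation}
If $P\Ph=\Ph P$, then $R_\pi=H_{\Ph P}$. In particular, $R_\pi=H_{P^2}$ for reversible $P$.
\end{theorem}

The last assertion recovers the main theorem of \cite{JO}. Taking $q=\1/n$ in (\ref{general}) gives the unweighted disagreement, and taking $q$ to be a point mass gives the variance of a single node.

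\subsection{Proof of Theorem \ref{main}}

The steady-state covariance solves a Lyapunov equation. We show that $DT_qD$ solves the adjoint equation, up to a term to which the covariance is orthogonal, and then pair the two equations. We start with two standard identities (see \cite[Ch.~2]{AF}).

\begin{lemma}[Identities for Hitting Times]\label{hit}
Let $Q$ be irreducible with stationary distribution $\mu$. Then
\begin{equation}\label{poisson}
(I-Q)H_Q=\1\1^T-D_\mu^{-1}.
\end{equation}
If $Q$ is also aperiodic, then
\begin{equation}\label{fund}
Z_Q:=\sum_{k\ge0}(Q^k-\1\mu^T)=(\1\mu^T-I)H_QD_\mu .
\end{equation}
\end{lemma}

\begin{proof}
Off the diagonal, (\ref{poisson}) is the first-step equation. On the diagonal it says that the mean return time to $z$ is $1/\mu_z$. For (\ref{fund}), multiply (\ref{poisson}) by $Z_Q$ on the left and by $D_\mu$ on the right, and use $Z_Q(I-Q)=I-\1\mu^T$ and $Z_Q\1=0$.
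\end{proof}

\begin{lemma}[The Steady-State Covariance]\label{cov}
The matrix $E[e(t)e(t)^T]$ converges to
\begin{equation}\label{series}
\Sss=\sum_{k\ge0}(P^k-J)\Sigma_w(P^k-J)^T .
\end{equation}
Moreover, $\delta_q=\Tr(D_q\Sss)$, $\Sss\pi=0$, and $\Sss-P\Sss P^T=\St$.
\end{lemma}

\begin{proof}
Since $JP=PJ=J$, we have $e(t)=(P^t-J)x(0)+\sum_{k<t}(P^k-J)w(t-1-k)$. The matrices $P^k-J$ tend to zero geometrically, which gives (\ref{series}) and the expression for $\delta_q$. The other two claims follow from $\pi^T(P^k-J)=0$ and $P^k-J=P^k(I-J)$.
\end{proof}

\begin{lemma}[The Adjoint Equation]\label{adj}
The symmetric matrix $G=DT_qD$ satisfies $G-P^TGP=\pi\pi^T-D_q$.
\end{lemma}

\begin{proof}
The chain $\Ph\otimes\Ph$ has stationary distribution $\pi\otimes\pi$. Multiply column $(i,i)$ of (\ref{poisson}) by $q_i$ and sum over $i$. This gives
\[
T_q-\Ph T_q\Ph^T=\1\1^T-D^{-1}D_qD^{-1}.
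\]
Now multiply by $D$ on both sides and use $D\Ph=P^TD$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemmas \ref{cov} and \ref{adj},
\[
\Tr(T_qD\St D)=\Tr\big(G(\Sss-P\Sss P^T)\big)=\Tr\big((\pi\pi^T-D_q)\Sss\big)=-\delta_q .
\]
The difference $T_q-R_q$ has the form $\1v^T$, and $\Tr(\1v^TD\St D)=v^TD\St\pi=0$. This proves (\ref{general}).

Now let $q=\pi$. Put $c=\pi^TT_\pi\pi$ and $\Gamma=c\1\1^T-T_\pi$. Since $(P^k)^TGP^k\to c\pi\pi^T$, iterating Lemma \ref{adj} gives
\begin{equation}\label{gamma}
D\Gamma D=\sum_{k\ge0}\big((P^k)^TDP^k-\pi\pi^T\big)=\sum_{k\ge0}(P^k-J)^TD(P^k-J).
\end{equation}
Hence $\Gamma$ is positive semidefinite, $\Gamma\pi=0$, and by (\ref{series})
\begin{equation}\label{dgamma}
\dss=\Tr(\Gamma D\Sigma_wD).
\end{equation}
From $R_\pi(a,b)=\Gamma_{bb}-\Gamma_{ab}$ and $\pi^T\Gamma=0$ we get $\Gamma=(J-I)R_\pi$. Substituting this in (\ref{dgamma}) yields (\ref{weighted}).

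Finally, suppose that $P$ and $\Ph$ commute. Then $(\Ph P)^k=\Ph^kP^k\to J$, so $\Ph P$ is irreducible and aperiodic. Equation (\ref{gamma}) becomes $\Gamma D=Z_{\Ph P}$, so $\Gamma=(J-I)H_{\Ph P}$ by (\ref{fund}). Therefore $\Gamma_{bb}-\Gamma_{ab}=H_{\Ph P}(a\to b)$.
\end{proof}

\subsection{Simplifications of Theorem \ref{main}}

We give two consequences in which no subtraction remains. Let $M(a,b)$ be the expected first time $t\ge0$ at which independent $\Ph$-walkers started at $a$ and $b$ occupy the same node. Call $P$ \emph{transitive} if the permutations of the nodes that preserve $P$ act transitively.

\begin{corollary}[Transitive Networks]\label{trans}
If $P$ is transitive, then $R_\pi=M$. In particular, with $\overline M=n^{-2}\sum_{a,b}M(a,b)$,
\[
\dss\big(P,\diag(\sigma_1^2,\dots,\sigma_n^2)\big)=\frac{\overline M}{n^2}\sum_{i=1}^n\sigma_i^2 .
\]
\end{corollary}

\begin{proof}
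By transitivity, $\pi$ is uniform, and neither $T_\pi(b,b)$ nor $\sum_aM(a,b)$ depends on $b$. The walkers cannot both be at the target before they first meet. The strong Markov property thus gives $T_\pi(a,b)=M(a,b)+T_\pi(b,b)$. For diagonal $\Sigma_w$ the trace in (\ref{weighted}) vanishes, and the formula follows.
\end{proof}

Without symmetry, the least favorable placement of uncorrelated noise has a similar description. We normalize by $\pi^T\Sigma_w\pi$, the variance of one increment of $\pi^Tx(t)$.

\begin{corollary}[Worst-Case Uncorrelated Noise]
Let $X_t,Y_t$ be independent stationary $P$-walkers. Then
\[
\max_{\Sigma_w\neq0\ {\rm diagonal}}\frac{\dss(P,\Sigma_w)}{\pi^T\Sigma_w\pi}=\min_\tau E[\tau],
\]
where the minimum is over randomized stopping times such that $X_\tau=Y_\tau$ and $X_\tau$ has law $\pi$.
\end{corollary}

\begin{proof}
By (\ref{dgamma}) the left side is $\max_a\Gamma_{aa}$, which equals $\max_{a,b}\Gamma_{ab}$ because $\Gamma$ is positive semidefinite. We use a theorem of Lov\'asz and Winkler \cite{LW}: in a finite irreducible chain $Q$ with initial law $\alpha$, the least mean of a randomized stopping time with terminal law $\beta$ is $\max_z[H_Q(\alpha\to z)-H_Q(\beta\to z)]$. Take $Q=P\otimes P$ and $\alpha=\pi\otimes\pi$, and let $\beta$ put mass $\pi_i$ on $(i,i)$. By (\ref{fund}) and (\ref{gamma}), the difference at $z=(a,b)$ is $[\beta^TZ_Q]_{(a,b)}/(\pi_a\pi_b)=\Gamma_{ab}$.
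\end{proof}

\section{The number of states in a hitting-time formula}\label{sec:size}

One might hope to replace the two walkers by one walker on a well-chosen chain, such as $\Ph P$ or $(P+\Ph)/2$. We now rule this out for a broad class of formulas.

Fix $n\ge3$, a positive probability vector $\pi$, the weights $q$, and $\Sigma_w$. Let $\mathcal P$ be the set of positive stochastic matrices with stationary distribution $\pi$, and let $\mathcal P_{\rm rev}$ consist of its reversible members. Let $\mathcal F$ be either of these sets.

An \emph{auxiliary chain} with $N\ge2$ states and degree $r$ is an $N\times N$ matrix $Q(P)$ whose entries are polynomials of degree at most $r$ in the entries of $P$, and which is stochastic and irreducible for all $P\in\mathcal F$. Its \emph{size} is $r(N-1)$. Since $\pi$ is fixed, $\Ph$ has degree one. The \emph{statistics} of a chain are its transition probabilities, its stationary probabilities, and its expected hitting times of states or of nonempty sets of states.

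A \emph{hitting-time formula} on $\mathcal F$ expresses $\delta_q(P,\Sigma_w)$, for all $P\in\mathcal F$, as a polynomial in the statistics of finitely many auxiliary chains. Reciprocals of statistics that do not vanish on $\mathcal F$ are also allowed. The number of chains and the degree of this polynomial are unrestricted, and all coefficients may depend arbitrarily on $\pi$, $q$ and $\Sigma_w$. The size of the formula is the largest size of its chains. For instance, (\ref{JOformula}) has size $2(n-1)$.

\begin{theorem}[The Size of Hitting-Time Formulas]\label{size}
Let $n\ge3$, and fix $\pi$, $q$ and $\Sigma_w$.
\begin{itemize}
\item[(a)] There is a hitting-time formula on $\mathcal P$ of size $(n-1)(n+2)$. If $\St\ne0$, every hitting-time formula on $\mathcal P$ has size at least $(n-1)(n-2)$.
\item[(b)] If $q=\pi$, or if $\St$ is a multiple of $D^{-1}-\1\1^T$, there is a hitting-time formula on $\mathcal P_{\rm rev}$ of size $2(n-1)$. In all other cases, every hitting-time formula on $\mathcal P_{\rm rev}$ has size at least $(n-1)(n-2)$.
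\end{itemize}
\end{theorem}

Where the lower bound applies, chains of degree two need more than $\binom{n-1}{2}$ states, whereas $\binom{n+1}{2}$ states suffice. In particular, for $n\ge5$ no polynomial in the hitting times, commute times and Kemeny constants of $P$, $\Ph$, $P^2$, $\Ph P$, $P\Ph$ and $(P+\Ph)/2$ equals $\dss(P,I)$ on $\mathcal P$. We shall see that the same is true of $\dss^{\rm uni}(P,I)$ on $\mathcal P_{\rm rev}$ for every nonuniform $\pi$.

\subsection{Proof of Theorem \ref{size}}

The disagreement is a rational function of $P$. We show that its denominator has an irreducible factor of degree $(n-1)(n-2)$, which the statistics of smaller chains cannot supply.

Put $m=n-1$. Choose $U\in\R^{n\times m}$ with $\pi^TU=0$ and $U^TDU=I$, so that $UU^TD=I-J$. The matrices satisfying $P\1=\1$ and $\pi^TP=\pi^T$ are exactly
\[
P=J+UBU^TD,\qquad B\in\R^{m\times m},
\]
and $DP$ is symmetric exactly when $B$ is. Let $\mathcal B$ be the space of all real $m\times m$ matrices if $\mathcal F=\mathcal P$, and of the symmetric ones if $\mathcal F=\mathcal P_{\rm rev}$. Then $\mathcal F$ corresponds to an open neighborhood of $0$ in $\mathcal B$. Since $P^k-J=UB^kU^TD$ for $k\ge0$, Eq.~(\ref{series}) gives
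\begin{equation}\label{phi}
\delta_q=\sum_{k\ge0}\Tr\big(WB^kS(B^k)^T\big)={\rm vec}(W)^T(I-B\otimes B)^{-1}{\rm vec}(S)=:\varphi(B),
\end{equation}
where $W=U^TD_qU$ and $S=U^TD\Sigma_wDU$.

We translate the hypotheses into conditions on $W$ and $S$. Suppose $U^TD_vU=0$. The vector with entries $1/\pi_i$ at $i$, $-1/\pi_j$ at $j$, and zero elsewhere is in the range of $U$. Hence $v_i/\pi_i^2+v_j/\pi_j^2=0$ for all $i\neq j$, and $n\ge3$ forces $v=0$. Consequently,
\begin{equation}\label{scalar}
U^TD_vU=cI\quad\text{if and only if}\quad v=c\pi .
\end{equation}
Thus $W\ne0$, and $W$ is a multiple of $I$ exactly when $q=\pi$. Also $\St=USU^T$ and $UU^T=D^{-1}-\1\1^T$, so $S=cI$ exactly when $\St=c(D^{-1}-\1\1^T)$. For $\Sigma_w=I$ we have $S=U^TD^2U$, which by (\ref{scalar}) is a multiple of $I$ only for uniform $\pi$.

Let $\lambda_1,\dots,\lambda_m$ be the eigenvalues of $B$, and let $\wedge^2B$ be its matrix of $2\times2$ minors. The polynomial
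\[
F(B)=\det(I-\wedge^2B)=\prod_{a<b}(1-\lambda_a\lambda_b)
\]
is familiar from stability theory \cite{STA}. It satisfies
\begin{equation}\label{det}
\det(I-B\otimes B)=F(B)^2\det(I-B^2).
\end{equation}

\begin{lemma}[Irreducibility]\label{irr}
For either choice of $\mathcal B$, the polynomial $F$ on $\mathcal B$ has degree $m(m-1)$ and is irreducible over $\R$.
\end{lemma}

\begin{proof}
The determinant has degree at most $2\binom m2$, and this degree is attained on the line $B=tI$.

Consider symmetric matrices first. Suppose $F=F_1F_2$, normalized so that $F_1(0)=F_2(0)=1$. Let $\Lambda=\diag(\lambda_1,\dots,\lambda_m)$ have indeterminate entries. For $C\in SO(m)$, the polynomial $F_1(C\Lambda C^T)$ divides $\prod_{a<b}(1-\lambda_a\lambda_b)$. The factors of this product are irreducible and pairwise non-proportional, so
\[
F_1(C\Lambda C^T)=\prod_{\{a,b\}\in \mathcal E(C)}(1-\lambda_a\lambda_b)
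\]
for a unique set of pairs $\mathcal E(C)$. The coefficients on the left are continuous in $C$, there are finitely many possible right sides, and $SO(m)$ is connected. Hence $\mathcal E(C)=\mathcal E$ is constant.

Every permutation of the diagonal of $\Lambda$ is induced by a signed permutation matrix in $SO(m)$. So $\mathcal E$ is invariant under all permutations, and is therefore empty or the set of all pairs. Every real symmetric matrix has the form $C\Lambda C^T$, so $F_1\equiv1$ in the first case and $F_2\equiv1$ in the second.

Now suppose $F=F_1F_2$ on all matrices. By what we have shown, one factor has degree $m(m-1)$ already on symmetric matrices. The other factor is therefore constant.
\end{proof}

\begin{lemma}[The Factor $F$ Does Not Cancel]\label{pole}
Write $\varphi=A/\Delta$ in lowest terms on $\mathcal B$. Under the hypotheses of the corresponding lower bound in Theorem \ref{size}, $F$ divides $\Delta$.
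\end{lemma}

\begin{proof}
For invertible $C$, put $W'=C^TWC$ and $S'=C^{-1}SC^{-T}$. Summing the series in (\ref{phi}) gives
\begin{equation}\label{partial}
\varphi(C\Lambda C^{-1})=\sum_{a,b}\frac{W'_{ab}S'_{ab}}{1-\lambda_a\lambda_b}
\end{equation}
for small $\Lambda$. Both sides are rational, so this holds whenever no denominator vanishes. We claim that $C$ can be chosen with $W'_{12}S'_{12}\neq0$, and with $C\in SO(m)$ in case (b).

In case (a), $W$ and $S$ are nonzero. Thus $W'_{12}$ is a nonzero polynomial in $C$, and $S'_{12}$ is a nonzero polynomial in $C^{-1}$. Each is nonzero on a dense open set of invertible matrices, and these sets intersect.

In case (b), neither $W$ nor $S$ is a multiple of $I$. Let $u_1,u_2$ be orthonormal eigenvectors of $W$ with different eigenvalues. Some $C\in SO(m)$ has $(u_1\pm u_2)/\sqrt2$ as its first two columns, up to sign, and for this $C$ we have $W'_{12}\ne0$. The same argument applies to $S$. Thus $W'_{12}$ and $S'_{12}$ are nonzero real-analytic functions on the connected manifold $SO(m)$, and so is their product.

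With such a $C$, let $B_t=C\,\diag(2,t,0,\dots,0)\,C^{-1}\in\mathcal B$. As $t\to1/2$, the terms $(1,2)$ and $(2,1)$ of (\ref{partial}) sum to $2W'_{12}S'_{12}/(1-2t)$, while all other terms stay bounded. Hence $\Delta(B_{1/2})=0$. By (\ref{phi}), $\Delta$ divides the polynomial (\ref{det}). If the irreducible polynomial $F$ did not divide $\Delta$, then $\Delta$ would divide $\det(I-B^2)$. This is impossible, since $\det(I-B_{1/2}^2)\ne0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{size}]
We begin with the lower bounds. In an auxiliary chain, the hitting times of a set solve a nonsingular system of at most $N-1$ linear equations. The stationary distribution solves $N-1$ balance equations and one normalization. By Cramer's rule, each statistic is a ratio of polynomials in $B$ of degree at most $r(N-1)$.

A formula of size less than $m(m-1)$ therefore gives $\varphi=A_0/(\Delta_1\cdots\Delta_s)$ on an open subset of $\mathcal B$, where $A_0$ is a polynomial and each $\Delta_j$ is a nonzero polynomial of degree less than $m(m-1)$. Then $A\Delta_1\cdots\Delta_s=A_0\Delta$ identically. By Lemma \ref{pole}, $F$ divides $\Delta$, and hence does not divide $A$. By Lemma \ref{irr}, $F$ must divide some $\Delta_j$, whose degree is too small. This contradiction proves both lower bounds.

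For the upper bound in (a), forget the order of the two walkers in Theorem \ref{main}. This gives an auxiliary chain of degree two on $\binom{n+1}2$ states and leaves the hitting times of $(i,i)$ unchanged. Its size is $(n-1)(n+2)$.

In (b), the case $q=\pi$ is (\ref{JOformula}). If $S=cI$ and $B$ is symmetric, then (\ref{phi}) and (\ref{fund}) give
\[
\delta_q=c\sum_{k\ge0}\Tr(WB^{2k})=c\,\Tr(D_qZ_{P^2}D^{-1})=c\sum_{i,j}q_i\pi_jH_{P^2}(j\to i).\qedhere
\]
\end{proof}

\section{The one-walker expression on nonreversible networks}\label{sec:log}

The expression $\Phi$ in (\ref{JOformula}) makes sense without reversibility, and by (\ref{fund})
\begin{equation}\label{phiZ}
\Phi(P,\Sigma_w)=\Tr(Z_{P^2}\Sigma_wD).
\end{equation}
We now ask what it says about $\dss$. Recall that the Kemeny constant of an irreducible aperiodic chain $Q$ with stationary distribution $\mu$ is $K(Q)=\sum_j\mu_jH_Q(i\to j)$. By (\ref{fund}) and $Z_Q\1=0$, it is independent of $i$ and equals $\Tr(Z_Q)$.

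\begin{theorem}[A Sharp Logarithmic Comparison]\label{log}
For every irreducible aperiodic $P$ and every covariance $\Sigma_w$,
\begin{equation}\label{logbound}
\Phi(P,\Sigma_w)\le\Big(2+\frac14\ln\big(2K(P^2)+1\big)\Big)\,\dss(P,\Sigma_w).
\end{equation}
For every $n\ge2$ there are an irreducible aperiodic $P$ with $K(P^2)=n-1$ and a rank-one $\Sigma_w$ such that $\Phi/\dss>\frac14\ln n$.
\end{theorem}

Section \ref{sec:ex} shows that no reverse inequality holds with a factor bounded in terms of $n$ and an upper bound on $K(P^2)$.

\subsection{Proof of Theorem \ref{log}}

We use the inner product $\langle f,g\rangle=f^TDg$ and its norm. By Jensen's inequality, $P$ is a contraction in this norm. Write $Z=Z_{P^2}$ and $K=K(P^2)$.

\begin{lemma}[The Norm of the Fundamental Matrix]\label{norm}
For all $f$, $\|Zf\|\le2K\|f\|$.
\end{lemma}

\begin{proof}
By (\ref{fund}), $|Z_{ij}|\le\pi_j\big(H_{P^2}(\pi\to j)+H_{P^2}(i\to j)\big)$, so $\sum_j|Z_{ij}|\le2K$. The matrix $Z_{\Ph^2}=D^{-1}Z^TD$ also has trace $K$. The same bound applied to it reads $\sum_i\pi_i|Z_{ij}|\le2K\pi_j$. By Cauchy--Schwarz, $\|Zf\|^2\le2K\sum_{i,j}\pi_i|Z_{ij}|f_j^2\le4K^2\|f\|^2$.
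\end{proof}

\begin{proof}[Proof of Theorem \ref{log}]
Both sides of (\ref{logbound}) are linear in $\Sigma_w$, so we may take $\Sigma_w=ff^T$. Adding a constant to $f$ changes neither side, so assume $\pi^Tf=0$. Then (\ref{series}) and (\ref{phiZ}) become
\begin{equation}\label{rankone}
\dss=\sum_{k\ge0}\|P^kf\|^2,\qquad \Phi=\langle f,Zf\rangle=\sum_{j\ge0}\langle f,P^{2j}f\rangle .
\end{equation}
The quadratic form $\mathcal N(v)^2=\|v\|^2-\|P^2v\|^2$ is nonnegative, so $\mathcal N$ is a seminorm. Expanding the squares shows that
\begin{equation}\label{energy}
2\langle(I-P^2)v,v\rangle=\mathcal N(v)^2+\|(I-P^2)v\|^2 .
\end{equation}
At $v=Zf$ this gives $2\Phi=\mathcal N(Zf)^2+\|f\|^2$, which is the usual martingale expression for an asymptotic variance \cite{GL}. We must therefore bound $\mathcal N(Zf)$.

Put $b_j=\|P^{2j}f\|^2$ and $c_j=\mathcal N(P^{2j}f)^2=b_j-b_{j+1}$. Since $\|P^kf\|$ is nonincreasing in $k$,
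\[
\sum_{j\ge0}(2j+1)c_j=b_0+2\sum_{j\ge1}b_j\le\dss .
\]
Let $\ell=\lceil K\rceil$, and let $s_1$ and $s_2$ be the parts of the left-hand sum with $j<\ell$ and $j\ge\ell$. Split
\[
Zf=\sum_{j<\ell}P^{2j}f+ZP^{2\ell}f .
\]
The first term has seminorm at most $\sum_{j<\ell}\sqrt{c_j}\le\sqrt{hs_1}$, where
\[
h=\sum_{j<\ell}\frac1{2j+1}\le1+\frac12\ln(2\ell-1)\le1+\frac12\ln(2K+1).
\]
For the second term, (\ref{energy}) and Lemma \ref{norm} give
\[
\mathcal N(ZP^{2\ell}f)^2\le2\langle P^{2\ell}f,ZP^{2\ell}f\rangle\le4Kb_\ell\le2s_2,
\]
because $s_2\ge(2\ell+1)b_\ell$. Hence
\[
\mathcal N(Zf)^2\le\big(\sqrt{hs_1}+\sqrt{2s_2}\big)^2\le(h+2)(s_1+s_2)\le(h+2)\dss .
\]
Since $\|f\|^2\le\dss$, we obtain $2\Phi\le(h+3)\dss$, which proves (\ref{logbound}).

For the second assertion we use the winning streak chain \cite{LPW} on $\{0,\dots,m\}$, where $m=n-1$. From $i$ it moves to $\min(i+1,m)$ with probability $p\in(0,1)$, and otherwise to $0$. Let $\chi_j$ be the indicator of $\{j,\dots,m\}$. Then $\pi^T\chi_j=p^j$, and $P\chi_j=p\chi_{j-1}$ for $1\le j\le m$.

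For $0\le j<m$, put $\xi_j=\chi_{j+1}-p\chi_j$. This vector has mean zero and squared norm $p^{j+1}(1-p)$. For $l>j$ it is constant on the support of $\xi_l$, so the $\xi_j$ are orthogonal. The vectors $\eta_j=\xi_j/\|\xi_j\|$ thus form an orthonormal basis of the mean-zero vectors, and
\[
P\eta_0=0,\qquad P\eta_j=\sqrt p\,\eta_{j-1}\quad(1\le j<m).
\]
In particular, $P-J$ is nilpotent and $K(P^2)=\Tr(I-J)=n-1$.

Take $f=\sum_{j<m}\gamma_j\eta_j$ with $\gamma_j=1/(j+1)$, and let $g=\sum_{j<m}\gamma_j>\ln n$. As $p\to1$, Eq.~(\ref{rankone}) gives $\dss\to\sum_j(j+1)\gamma_j^2=g$ and
\[
\Phi\to\sum_{\substack{j\le l\\ l-j\ {\rm even}}}\gamma_j\gamma_l\ \ge\ \frac12\Big(\sum_{j\ {\rm even}}\gamma_j\Big)^2+\frac12\Big(\sum_{j\ {\rm odd}}\gamma_j\Big)^2\ \ge\ \frac{g^2}4 .
\]
So $\Phi/\dss>\frac14\ln n$ for $p$ close enough to $1$.
\end{proof}

\section{Examples}\label{sec:ex}

Both networks in this section are transitive, and we take $\Sigma_w=\sigma^2I$ with $\sigma>0$. Corollary \ref{trans} then gives $\dss=\sigma^2\overline M/n$.

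\medskip
\noindent{\bf The directed ring.} Each of $n\ge3$ nodes puts weight $p\in(0,1)$ on its predecessor and $1-p$ on itself. The difference of the two walkers moves on $\mathbb Z_n$ by $+1$ or $-1$, each with probability $p(1-p)$. By gambler's ruin, the meeting time from difference $y$ is $y(n-y)/(2p(1-p))$. Thus
\[
\dss=\frac{\sigma^2(n^2-1)}{12\,n\,p(1-p)},
\]
as can also be found by diagonalizing $P$. If $n$ is odd and $p\to1$, then $P^2$ tends to an irreducible permutation matrix. So $\Phi$ and $K(P^2)$ stay bounded, while $\dss\to\infty$.

\medskip
\noindent{\bf The two-lane ring.} Let $L\ge3$ be odd, $n=2L$, and $0<\epsilon<1$. The nodes are the pairs $(k,s)\in\mathbb Z_L\times\{\pm1\}$. Node $(k,s)$ puts weight $1-\epsilon$ on $(k-s,s)$ and weight $\epsilon$ on $(k+s,-s)$. Then $\Ph=P^T$ is a lifted walk of the kind introduced in \cite{DHN}: it moves from $k$ to $k+s$ and then reverses $s$ with probability $\epsilon$.

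This chain is irreducible, has cycles of lengths $2$ and $L$, and is transitive under rotations and the map $(k,s)\mapsto(-k,-s)$. The communicating classes of $P\Ph$ are $\{(k,1),(k,-1)\}$, and those of $\Ph P$ are $\{(k,1),(k+2,-1)\}$. So $P$ is not normal, and the average resistance of $\Ph P$ is infinite.

For walkers at $(k_1,s_1)$ and $(k_2,s_2)$, put $y=(k_1-k_2)/2\in\mathbb Z_L$ and $v=(s_1-s_2)/2\in\{-1,0,1\}$. The pair $(y,v)$ is a Markov chain, and the walkers meet when it equals $(0,0)$. Write $M_v(y)$ for the meeting time and $b=\epsilon(1-\epsilon)$. Then $M_0(0)=0$, $M_{-1}(y)=M_1(-y)$, and
\begin{align*}
M_0(y)&=1+(1-2b)M_0(y)+b\big(M_1(y)+M_{-1}(y)\big)\qquad(y\ne0),\\
M_1(y)&=1+(1-\epsilon)^2M_1(y+1)+2bM_0(y+1)+\epsilon^2M_{-1}(y+1).
\end{align*}
Substitution shows that the unique solution is
\begin{align*}
M_0(y)&=\frac L\epsilon+\frac{2\epsilon\,y(L-y)}{1-\epsilon}&&(1\le y\le L-1),\\
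M_1(y)&=\frac L\epsilon+\frac{2\epsilon\,y(L-y)}{1-\epsilon}+\frac{L-2y}{1-\epsilon}-\frac1{2b}&&(0\le y\le L-1).
\end{align*}
(In the second equation at $y=L-1$, replacing the argument $L$ by $0$ changes the $M_1$ term by $2(1-\epsilon)L$ and the $M_0$ term by $-2(1-\epsilon)L$, so these changes cancel.)

For uniform starting points, $y$ is uniform and independent of $v$, and $v=0$ with probability $1/2$. Averaging gives
\[
\dss=\frac{\sigma^2}{2L}\left(\frac{L-1}\epsilon+\frac1{4\epsilon(1-\epsilon)}+\frac{\epsilon(L^2-1)}{3(1-\epsilon)}\right).
\]
This is of order $\sigma^2n$ when $\epsilon$ is constant. It is also of that order when $\epsilon$ is of order $1/L$, the scale used for fast mixing in \cite{DHN}. The intermediate choice $\epsilon=\sqrt{3/L}$ gives $\dss\sim\sigma^2\sqrt{n/6}$ as $L\to\infty$.

\section{Switching networks and formation control}\label{sec:form}

Let $\theta(t)$ be a stationary irreducible Markov chain on a finite set of modes, independent of the noise. Denote its stationary law by $\rho$ and its time-reversed transition matrix by $\widehat\Theta$. Given a stochastic matrix $P_s$ for each mode $s$, consider
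\[
x(t+1)=P_{\theta(t)}x(t)+w(t),\qquad x(0)=0 .
\]
The matrices $P_s$ need not share a stationary distribution, so we measure disagreement by $V_q(x)=\sum_iq_i(x_i-q^Tx)^2$. The two walkers now carry the mode with them. Define a chain and two initial laws by
\[
Q\big((s,i,j),(s',a,b)\big)=\widehat\Theta(s,s')P_s(i,a)P_s(j,b),\qquad
\alpha(s,i,j)=\rho_sq_i1_{\{i=j\}},\qquad \beta(s,i,j)=\rho_sq_iq_j .
\]

\begin{proposition}[Disagreement under Markovian Switching]\label{switch}
If $Q$ is irreducible with stationary distribution $\mu$, then
\[
\lim_{T\to\infty}\frac1T\sum_{t<T}E[V_q(x(t))]=\sum_{z=(s,a,b)}\mu_z[\Sigma_w]_{ab}\big(H_Q(\beta\to z)-H_Q(\alpha\to z)\big).
\]
If $Q$ is also aperiodic, then $E[V_q(x(t))]$ itself converges to this value.
\end{proposition}

\begin{proof}
We have $x(t)=\sum_{k<t}\Psi_kw(t-1-k)$, where $\Psi_k=P_{\theta(t-1)}\cdots P_{\theta(t-k)}$. Read backwards in time, the modes form a stationary $\widehat\Theta$-chain. Hence
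\[
E[\Psi_k(i,a)\Psi_k(j,b)]=\sum_{s,s'}\rho_sQ^k\big((s,i,j),(s',a,b)\big).
\]
With $g(s,a,b)=[\Sigma_w]_{ab}$, it follows that $E[V_q(x(t))]=\sum_{k<t}(\alpha-\beta)^TQ^kg$. By (\ref{poisson}), the vector $\psi=-H_QD_\mu g$ satisfies $(I-Q)\psi=g-(\mu^Tg)\1$. Since $(\alpha-\beta)^T\1=0$, the sum telescopes to $(\alpha-\beta)^T(\psi-Q^t\psi)$. Finally, $Q^t\to\1\mu^T$ in the Ces\`aro sense, and in the ordinary sense if $Q$ is aperiodic.
\end{proof}

The case of a single mode applies to the formation control protocol of \cite{JO}. There, agents on a connected bidirectional graph update their positions in $\R^d$ by
\[
{\bf p}_i(t+1)={\bf p}_i(t)+\sum_{j\in N(i)}f_{ij}\big({\bf p}_j(t)-{\bf p}_i(t)-{\bf r}_{ij}\big)+{\bf n}_i(t).
\]
Here $N(i)$ is the set of neighbors of $i$, and the weights are positive with $\sum_jf_{ij}<1$. The noises are independent across agents and times, with mean zero and covariances $\sigma_i^2I$. A configuration is in formation if ${\bf p}_j-{\bf p}_i={\bf r}_{ij}$ on every edge, and we assume that one exists. Let ${\rm Form}$ be the limit of $1/n$ times the expected squared distance to the nearest configuration in formation. It was computed in \cite{JO} under the assumption $f_{ij}=f_{ji}$.

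\begin{corollary}[Formation Control with Nonsymmetric Weights]
In this setting, let $P$ be the stochastic matrix with off-diagonal entries $f_{ij}$ on the edges and zero elsewhere. Then
\[
{\rm Form}=\frac d{n^2}\sum_{a,i,j}\sigma_a^2\pi_a^2\Big(H_{P\otimes P}\big((i,j)\to(a,a)\big)-H_{P\otimes P}\big((i,i)\to(a,a)\big)\Big).
\]
\end{corollary}

\begin{proof}
Subtract a fixed configuration in formation. Each of the $d$ coordinates then follows (\ref{dyn}) with $\Sigma_w=\diag(\sigma_1^2,\dots,\sigma_n^2)$, and $P$ is irreducible with positive diagonal. The configurations in formation are translates of one another, so the normalized squared distance is the sum of $V_{\1/n}$ over the coordinates. The initial positions do not affect the limit, since $P^tx(0)$ tends to a multiple of $\1$. Now apply Proposition \ref{switch} with one mode and $q=\1/n$.
\end{proof}

\section{Conclusion}\label{sec:con}

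The steady-state disagreement of an irreducible aperiodic consensus iteration has an exact expression in the hitting times of two walkers, for all node weights and noise covariances. Among polynomial hitting-time formulas, its size is asymptotically optimal. The one-walker expression of \cite{JO} remains a lower bound for nonreversible networks after division by a logarithmic factor.

Three questions remain. The extremal example for Theorem \ref{log} uses correlated noise, and we have not determined the best factor for diagonal $\Sigma_w$. Theorem \ref{size} concerns exact identities, so it leaves open how well small chains can approximate the disagreement. Finally, Proposition \ref{switch} does not cover arbitrary deterministic sequences of update matrices.

\end{document}
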